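# WHEN ARE STATIONARY POLICIES ENOUGH? BOUNDED PAYOFFS WITH FINITELY MANY OUTCOMES AND ACTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Dynamic programming has two ingredients which can be varied separately. The first is the *problem*, which consists of a set $S$ of states, a set $A$ of actions, and a law of motion $q$. When action $a$ is taken in state $s$, the law $q(\cdot\mid s,a)$ selects the next state together with an *outcome* from a fixed set $C$. The second is the *payoff*, a Borel function $\varphi$ of the infinite sequence of outcomes, whose expectation is to be made large.

A policy may use the whole past and may randomize. It is *stationary* if the action is a function of the present state, and *random stationary* if the distribution of the action is such a function. A class of policies is *enough* in a problem if, for every initial distribution, its members come arbitrarily close to the best expected payoff.

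The classical theory concerns three payoffs:

(a) *The discounted sum* of bounded returns, treated by Blackwell [1].

(b) *The sum of non-negative returns*, with bounded optimal value, treated by Blackwell [2] and Ornstein [17].

(c) *The sum of non-positive returns*, treated by Strauch [19].

If $A$ is finite, stationary policies are enough in all three cases, and in (a) and (c) one of them is optimal. If $A$ is infinite, they remain enough in (a) and (b) but not in (c). See Theorem 9.1 and Examples 4.2 and 6.1 of [19].

Other payoffs have been examined one at a time. With $S$ countable and $A$ finite, stationary policies are not enough for the average return [18], or for producing an outcome infinitely often [12]. They are enough for producing an outcome only finitely often [12], and for keeping the limit inferior of the returns above a given level [16]. The limit inferior was studied as a payoff by Sudderth [20].

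The general results known to us are of three kinds. For finite $S$ there are a sufficient condition of Gimbert [9] and an abstract criterion [3]. For continuous payoffs, Kozachinskiy [13] showed that stationary optimality forces a sum with outcome-dependent discount factors; related conclusions are reached in [7] and [15]. For deterministic games on infinite graphs, Colcombet and Niwiński [6] and Bouyer, Randour and Vandenhove [4] determined the winning conditions under which both players can do without memory (among conditions that ignore prefixes), or with finite memory.

Our aim is to list the payoffs for which stationary policies are enough in stochastic problems with infinitely many states, assuming no additivity, monotonicity or continuity.

The principal result is as follows (Sections 3 to 5). Let $C$ be finite and $\varphi$ bounded. Then stationary policies are enough in every problem with finite $A$ if and only if, apart from a change of scale,

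$$\varphi=\sum_{n=1}^\infty \beta(c_1)\cdots\beta(c_{n-1})\,r(c_n)+\Big(\prod_{n=1}^\infty\beta(c_n)\Big)h(R).$$

Here $r,\beta\ge0$ and $r+\beta\le1$, $R$ is the set of outcomes which occur infinitely often, and $h$ is a *decreasing* set function with values in $[0,1]$. Thus the only feature of the remote future to which the payoff may respond is which outcomes recur, and it may never prefer that more of them do. This form is already forced if random stationary policies are enough in countable problems with two actions. It yields $(p,\epsilon)$-optimal non-random stationary policies in every Borel problem with finite $A$. The same theorem holds for policies which consult a fixed finite automaton reading the outcomes.

The three classical cases, with outcome-dependent discounting, are then characterized by their own theorems (Section 6). For bounded payoffs on any Borel set $C$, stationary optimal policies exist whenever $A$ is finite exactly in the negative case. Stationary policies are enough whenever $S$ and $A$ are countable exactly in the positive case. Both properties hold exactly in the discounted case. The first statement extends to a class of unbounded payoffs which includes the sum in (c).

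For finite $C$ we also determine the long-run criteria, continuous in total variation but not necessarily expectations, for which stationary policies are enough when $A$ is finite (Section 7). For the probability of a Borel event, with $C$ and $A$ finite, some automaton is always enough if and only if the event is $\omega$-regular and $F_\sigma$. We show that Markov policies are enough for payoffs outside our list, but we do not classify those payoffs (Section 8).

The sum in the formula comes from a familiar argument about lotteries. The new work concerns the last term. Its form is forced by a problem in which a rare history and a common one share a state, so that a stationary policy must either run too much risk or produce long prescribed words. For the converse we use the optimal return to divide the state space, and then apply Strauch's method for the negative case. The end of a proof is marked by □.

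## 2. Definitions and notation

The sets $S$, $A$ and $C$ are non-empty Borel sets, and $q$ is a regular conditional probability on $C\times S$ given $S\times A$. The $n$th state, action and outcome are $s_n,a_n,c_n$. Policies are Borel, as in [19], and past outcomes are part of the history. We write $I(\pi)(s)$ for the expected payoff from $s$, put $v^*=\sup_\pi I(\pi)$, and identify a stationary policy with its function $f$ from $S$ to $A$.

A policy is *optimal* if $I(\pi)=v^*$. For a probability $p$ on $S$, it is *$(p,\epsilon)$-optimal* if $p\{I(\pi)\ge v^*-\epsilon\}=1$. A class of policies is *enough* if for every $p$ the supremum of $\int I(\pi)\,dp$ over the class equals the supremum over all policies. A *test problem* is one with countably many states and two actions.

A *word* is a finite sequence of outcomes, and juxtaposition denotes concatenation. If $w$ is an infinite sequence, then $w|n$ consists of its first $n$ terms and ${}^nw$ of the rest. A payoff is *prefix-independent* if $\varphi(cw)=\varphi(w)$ for all $c$ and $w$. To *emit* a word or sequence is to pass through a chain of new states which produce its terms and offer no choice.

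A *memory* is a finite set $M$ with an initial element $m_0$ and a rule which replaces $m$ by $mc$ when the outcome is $c$. We assume that every element can be reached from $m_0$. The memory is fixed before the problem is given, and it reads only outcomes. An *$M$-policy* chooses its action as a function of the present elements of $S$ and $M$. A *random $M$-policy* chooses a distribution on $A$ in this way.

A pair $e=(m,c)$ is a *move*, regarded as an arrow from $m$ to $mc$. A sequence $w$, read from $m_0$, determines a path of moves $e_1,e_2,\ldots$. We write $R(w)$ for the set of moves occurring infinitely often, and use the same notation for any infinite path. When $M$ has one element, moves are outcomes and $M$-policies are stationary policies.

Let $C$ be finite. We call $\varphi$ a *recurrence payoff for $M$* if, after an increasing affine change of scale,

$$\varphi(w)=\sum_{n=1}^\infty b_{n-1}r(e_n)+b_\infty h(R(w)),\qquad b_n=\beta(e_1)\cdots\beta(e_n),\quad b_\infty=\lim b_n. \tag{1}$$

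Here $b_0=1$, $r\ge0$, $\beta\ge0$ and $r+\beta\le1$. The function $h$ maps non-empty sets of moves into $[0,1]$ and is *decreasing*: $h(D)\ge h(D')$ whenever $D\subset D'$.

EXAMPLE 2.1. Let $M$ have one element and let $\beta\equiv1$. We obtain the limit inferior of a function of the outcomes, the indicator that the outcomes are eventually constant, and the negative of the number of outcomes which recur.

## 3. The first stages

In this section and the next we assume that $\varphi$ is bounded and not constant, and that random $M$-policies are enough in every test problem.

LEMMA 3.1. *Suppose the words $x$ and $y$ lead from $m_0$ to the same element of $M$, and $\varphi(y\,\cdot)$ is not constant. Then $\varphi(x\,\cdot)=a+b\,\varphi(y\,\cdot)$ for some constants $a$ and $b\ge0$.*

PROOF. Let $\mu$ and $\nu$ be finitely supported probabilities on sequences, and put $L_x(\mu-\nu)=\int\varphi(xw)\,d(\mu-\nu)(w)$. Consider the problem which emits $x$ or $y$, each with probability $\frac12$, and arrives at a common state. There one action produces a sequence drawn from $\mu$ and the other a sequence drawn from $\nu$.

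A random $M$-policy uses the same mixture of actions after both words. If $L_x(\mu-\nu)$ and $L_y(\mu-\nu)$ had opposite signs, choosing according to the word would be strictly better than the best mixture. Hence $L_xL_y\ge0$ on the vector space of finitely supported signed measures of total mass zero. Two independent linear functionals take opposite signs somewhere. Since $L_y\ne0$, it follows that $L_x=bL_y$ with $b\ge0$. □

Arguments of this kind underlie [7] and [13].

Call $m$ *live* if $\varphi(y\,\cdot)$ is non-constant for some word $y$ leading to $m$. In that case let $\varphi_m$ be this function, rescaled to have infimum 0 and supremum 1. Otherwise let $\varphi_m=0$. We rescale $\varphi$ so that $\varphi=\varphi_{m_0}$. By the lemma,

$$\varphi_m(cw)=r(m,c)+\beta(m,c)\,\varphi_{mc}(w), \tag{2}$$

where $\beta\ge0$, and where we take $\beta(m,c)=0$ unless both $m$ and $mc$ are live. Taking the infimum and supremum over $w$ gives $r\ge0$ and $r+\beta\le1$. If $m_k$ is the memory after $k$ outcomes, then iteration gives

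$$\varphi(w)=\sum_{n=1}^k b_{n-1}r(e_n)+b_k\,\varphi_{m_k}({}^kw). \tag{3}$$

## 4. The tails

Let $C$ be finite. Call a move *neutral* if $\beta=1$, so that $r=0$. For an infinite path of neutral moves starting at $m$, let $\theta$ be the value of $\varphi_m$ at its sequence of outcomes. By (2), deleting an initial segment of the path does not change $\theta$. Section 3 places no other restriction on $\theta$, which might for instance be a long-run average.

THEOREM 4.1. *If $w$ and $z$ are infinite paths of neutral moves and $R(z)\subset R(w)$, then $\theta(w)\le\theta(z)$.*

PROOF. After deleting initial segments we may assume that both paths use only moves from $H=R(w)$. Any endpoint of a move in $H$ can be joined to any other by a path in $H$. Write $z=z_1z_2\cdots$.

Both problems constructed below produce paths in $H$ with a given starting point. That point is live. We therefore precede each problem by a fixed word $y$ which leads to it and for which $\varphi(y\,\cdot)$ is not constant. The payoff is then an increasing affine function of $\theta$, and we may compute with $\theta$. We say that the process is *abandoned* if it emits a path in $H$ to the starting point of $z$ and then emits $z$. This yields $\theta(z)$. Fix $0<\eta<1$.

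We first treat a special case, by a problem of the type used in [12] and [18].

LEMMA 4.1. *Let $w'$ be a path in $H$ in which each initial segment of $z$ occurs, as a block of consecutive moves, arbitrarily late. Then $\theta(w')\le\theta(z)$.*

PROOF OF THE LEMMA. Write $w'=y_0\,(z|1)\,y_1\,(z|2)\,y_2\cdots$ with each $y_k$ non-empty. The problem emits $y_0$ and arrives at state 0. At state $k\ge0$ one may *advance*, which emits $z_{k+1}$ and leads to state $k+1$. At state $k\ge1$ one may instead *return*. This emits $y_k$, after which the process is abandoned with probability $\eta2^{-k}$ and otherwise goes to state 0.

The policy which returns from states $1,2,3,\ldots$ in succession produces $w'$ with probability at least $1-\eta$.

The memory has the same value at every visit to state $k$. Under a random $M$-policy, therefore, each visit to 0 is followed by another with the same probability, and this probability is less than 1. Almost surely there is a last visit, after which the process either is abandoned or advances forever. In both cases its path ends in $z$. Hence $(1-\eta)\theta(w')\le\theta(z)$, and $\eta$ is arbitrary. □

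We continue with the theorem. Cut $w$ into consecutive finite segments, each of which contains every move of $H$ in a position other than its first or last. To each segment corresponds a *round*, which has its own states and two parameters, an integer $L\ge2$ and $\kappa\in(0,1)$. Let $p_1,\ldots,p_L$ be the probabilities with sum 1 such that $p_j=\kappa p_{j+1}$. For each $j\le L$ choose a factorization $x_jz_jy_j$ of the segment, with $x_j$ and $y_j$ non-empty. The round has states $d_0,\ldots,d_L$ and the following rules.

(i) Chance selects $j$ with probability $p_j$, emits $x_j$, and moves to $d_{j-1}$.

(ii) At $d_j$ with $j<L$ one may *advance*, which emits $z_{j+1}$ and leads to $d_{j+1}$.

(iii) At $d_j$ with $j\ge1$ one may *leave*, which emits $y_j$. If $j<L$, the process is then abandoned with probability $p_1/p_{j+1}$. If it is not abandoned, the next round begins.

The policy which advances once and then leaves emits exactly the given segment. Its probability of abandonment in the round is

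$$\sum_{j<L}p_j\,p_1/p_{j+1}=(L-1)\kappa p_1. \tag{4}$$

The memory at $d_j$ does not depend on how $d_j$ was reached. So a random $M$-policy leaves $d_j$ with some fixed probability $\lambda_j$, for $1\le j<L$. With probability $p_{j+1}\lambda_j\cdot p_1/p_{j+1}=p_1\lambda_j$, the process enters at $d_j$, leaves at once, and is abandoned. With probability

$$p_1\prod_j(1-\lambda_j)\ \ge\ p_1\Big(1-\sum_j\lambda_j\Big),$$

it enters at $d_0$ and emits $z|L$. These events are disjoint. Thus every random $M$-policy has probability at least $p_1$ of being abandoned or emitting $z|L$ in the round, whatever happened in earlier rounds.

For $L=2,3,\ldots$ in turn, take $\kappa=\eta2^{-L}/L$ and play a group of $\lceil1/p_1\rceil$ rounds with these parameters. By (4), the first policy is abandoned with probability at most $\sum_{L\ge2}2\eta2^{-L}=\eta$. Otherwise it produces $w$.

Under a random $M$-policy, each group that is reached results in abandonment or an occurrence of $z|L$ with conditional probability at least $1-e^{-1}$. Almost surely, then, the path either ends in $z$ or satisfies the hypothesis of Lemma 4.1. Its value is at most $\theta(z)$. Hence $(1-\eta)\theta(w)\le\theta(z)$, and $\eta$ is arbitrary. □

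THEOREM 4.2. *Under the assumptions of this section, $\varphi$ is a recurrence payoff for $M$.*

PROOF. Let $h(D)$ be the supremum of $\theta(w)$ over neutral paths with $R(w)\supset D$, or 0 if there are none. Then $h$ is decreasing, and Theorem 4.1 gives $\theta(w)=h(R(w))$ for every neutral path.

Let $k\to\infty$ in (3). If infinitely many $e_n$ are not neutral, then $b_k\to0$, since there are only finitely many moves. Otherwise the last term of (3) is eventually $b_\infty h(R(w))$. In both cases (1) holds. □

## 5. Stationary policies are enough

In this section $S$ is any Borel set and $A$ is finite. We first isolate the argument of Theorem 9.1 of [19]. For Borel functions $\rho\le0$ and $k\ge0$ on $S\times C\times S$, let

$$T_au(s)=\int[\rho(s,c,t)+k(s,c,t)u(t)]\,dq(c,t\mid s,a),\qquad Uu=\max_aT_au,$$

with the convention $0\cdot(-\infty)=0$. Write $T_fu(s)=T_{f(s)}u(s)$.

LEMMA 5.1. *Let $u_0$ be Borel, with $k(s,c,t)u_0(t)$ bounded above and $Uu_0\le u_0$. Then $U^nu_0$ decreases to a Borel function $u$, and $T_fu=u$ for some Borel $f$.*

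PROOF. The sequence decreases because $U$ is monotone. Each $T_a$ commutes with its limit by monotone convergence, and so does the maximum over the finite set $A$. Thus $Uu=u$. Let $f(s)$ be the first action attaining the maximum. □

Until Theorem 5.2, let $C$ be finite, let $M$ have one element, and let $\varphi=h(R)$, with $h$ decreasing and $0\le h\le1$.

LEMMA 5.2. *The function $v^*$ is Borel. Under every policy, $v^*(s_n)$ is a supermartingale, and its limit $Y$ satisfies $Y\ge\varphi$ almost surely.*

PROOF. For non-empty $D\subset C$, apply Lemma 5.1 with $\rho=0$, $k=1_D(c)$ and $u_0=1$, obtaining $u_D$ and $f_D$. No policy keeps all outcomes in $D$ with probability greater than $u_D$. The policy $f_D$ attains this bound, since $T_{f_D}^n1\ge u_D$ for every $n$.

Let $g=\max_Dh(D)u_D$. Define $v_0=g$ and

$$v_{n+1}(s)=\max\Big\{g(s),\ \max_a\int v_n(t)\,dq(c,t\mid s,a)\Big\}.$$

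Then $v_n$ increases to a Borel function $v\ge g$, and $v(s_n)$ is a bounded supermartingale under every policy.

Consider the policy which uses the maximizing actions for at most $n$ stages, and changes permanently to the appropriate $f_D$ as soon as $g$ attains the maximum. If all later outcomes lie in $D$, the payoff is at least $h(D)$. So this policy earns at least $v_n$, and $v\le v^*$.

Now fix any policy. For $n\ge j$, the conditional probability of the event $\{c_i\in D\text{ for all }i\ge j\}$, given the history up to $s_n$, is at most $u_D(s_n)$. By Lévy's zero-one law, $u_D(s_n)\to1$ almost surely on this event. Hence $\lim v(s_n)\ge h(R)$ almost surely. Taking expectations gives $v\ge v^*$. □

THEOREM 5.1. *For the payoff $h(R)$, every $p$ and every $\epsilon>0$, there is a $(p,\epsilon)$-optimal stationary policy.*

PROOF. We first show that for every $\eta>0$ there is an $f$ with

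$$p\{I(f)\ge v^*-\eta\}\ge1-\eta. \tag{5}$$

An arbitrarily small uniform change makes $h$ one-to-one while keeping it decreasing with values in $[0,1]$. It therefore suffices to prove (5) for such $h$.

Choose $0<\delta<\eta/2$ so small that the sets $S_D=\{|v^*-h(D)|<\delta\}$ are disjoint. Call a transition $(s,c,t)$ *quiet* if, for some $D$, both $s$ and $t$ lie in $S_D$ and $c\in D$. Let $N_n$ count the transitions among the first $n$ which are not quiet, and let $N=\lim N_n$.

If $N<\infty$, then the states eventually remain in one $S_D$ and the outcomes in $D$. Conversely, if $\varphi\le Y<\varphi+\delta$, then the states eventually remain in $S_R$ and the outcomes in $R$. Thus, almost surely under every policy,

$$Y<\varphi+\delta\ \Longrightarrow\ N<\infty\ \Longrightarrow\ Y\le\varphi+\delta. \tag{6}$$

For $0<\gamma<1$, apply Lemma 5.1 with $\rho=0$ and $u_0=v^*$, taking $k=1$ on quiet transitions and $k=\gamma$ on the others. We obtain $u_\gamma\le v^*$ and $f_\gamma$. Under $f_\gamma$,

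$$u_\gamma(s)=E\big[\gamma^{N_n}u_\gamma(s_{n+1})\big]\le E\big[\gamma^{N_n}v^*(s_{n+1})\big]\to E\big[\gamma^NY\big].$$

The second implication in (6) gives $u_\gamma\le I(f_\gamma)+\delta$.

Under an arbitrary policy $\pi$ we have $U^nv^*(s)\ge E[\gamma^{N_n}v^*(s_{n+1})]$, and so $u_\gamma(s)\ge E[\gamma^N\varphi]$. The first implication in (6) and Markov's inequality give

$$P\{N=\infty\}\le E(Y-\varphi)/\delta\le\big(v^*(s)-I(\pi)(s)\big)/\delta.$$

Consequently

$$\liminf_{\gamma\uparrow1}u_\gamma(s)\ge I(\pi)(s)-\big(v^*(s)-I(\pi)(s)\big)/\delta.$$

Since $\pi$ is arbitrary, $u_\gamma\to v^*$ pointwise. So $f_\gamma$ satisfies (5) for $\gamma$ near 1.

We finish by Ornstein's procedure [17]; compare also [8] and [11]. To *freeze* $f$ on a Borel set $G$ is to replace $q(\cdot\mid s,a)$ by $q(\cdot\mid s,f(s))$ for $s\in G$. Assume $\epsilon<1$, and put $\epsilon_j=\epsilon2^{-j-1}$. Let problem 0 be the given problem, and let $v_j^*$ be the optimal return of problem $j$.

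In problem $j-1$, use (5) to choose $f_j$ such that

$$B_j=\{I(f_j)\ge v^*_{j-1}-\epsilon_j^2\}$$

has $p$-measure at least $1-\epsilon_j^2$. Form problem $j$ by freezing $f_j$ on

$$G_j=\{I(f_j)\ge v^*_{j-1}-\epsilon_j\}.$$

One may follow any policy of problem $j-1$ until $G_j$ is entered, and follow $f_j$ from then on. Hence $v_j^*\ge v_{j-1}^*-\epsilon_j$. Under $f_j$, the function $v^*_{j-1}-I(f_j)$ evaluated at $s_n$ is a non-negative supermartingale. Starting in $B_j$, the probability of ever leaving $G_j$ is therefore at most $\epsilon_j$.

Let $f$ use at each state the action first frozen there, and a fixed action where none is frozen. On $G_j$ it produces the same motion as $f_j$. So on $B_j$,

$$I(f)\ge v_{j-1}^*-2\epsilon_j\ge v^*-\epsilon.$$

Finally, $p(\bigcup_j B_j)=1$. □

We can now state the classification.

THEOREM 5.2. *Let $C$ be finite, let $M$ be a memory, and let $\varphi$ be a bounded Borel payoff. The following are equivalent.*

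(a) *Random $M$-policies are enough in every problem with countably many states and two actions.*

(b) *In every Borel problem with finitely many actions, for every $p$ and $\epsilon>0$, there is a $(p,\epsilon)$-optimal non-random $M$-policy.*

(c) *$\varphi$ is a recurrence payoff for $M$.*

PROOF. Constant payoffs satisfy all three conditions. Clearly (b) implies (a), and (a) implies (c) by Theorem 4.2.

Assume (c). Adjoin the memory to the state and regard moves as outcomes. Add two absorbing states, which repeat new outcomes $\top$ and $\bot$ respectively. After a move $e$, let the process continue with probability $\beta(e)$, go to the first absorbing state with probability $r(e)$, and go to the second otherwise.

Put $h(\{\top\})=1$, and put $h=0$ on all other sets containing a new outcome. The extended $h$ is decreasing. For every policy, the expectation of $h(R)$ in the new problem equals the expectation of (1) in the old. Theorem 5.1 now gives (b). □

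If $S$ is countable, $p$ may charge every state, and the policy in (b) is then $\epsilon$-optimal everywhere.

COROLLARY 5.1. *Let $C$ be finite, and let $\varphi$ be bounded and prefix-independent. Then stationary policies, random or not, are enough in every problem with finite $A$ if and only if $\varphi$ is a decreasing function of $R$.*

PROOF. If $\varphi$ is not constant, prefix-independence gives $\beta\equiv1$ in (2). □

## 6. The three cases

In this section $C$ is any Borel set and $M$ has one element. We consider payoffs of the form

$$\varphi=\text{constant}+\sum_{n=1}^\infty\beta(c_1)\cdots\beta(c_{n-1})\,r(c_n), \tag{7}$$

where $r$ and $\beta\ge0$ are real Borel functions. We call such a payoff *negative* if $r\le0$, *positive* if $r\ge0$, and *discounted* if $r$ is bounded and $\sup\beta<1$. Constant payoffs are of all three kinds, and we exclude them from the proofs. The coefficients in (2) are Borel, because they can be computed from $\varphi(cw)$ for two fixed sequences $w$.

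To include the unbounded sums of [19], we use the following condition.

(U) $\varphi$ is bounded above. For every $c$, the value $\varphi(cw)$ is finite exactly when $\varphi(w)$ is, and the finite values of $\varphi(c\,\cdot)$ are unbounded below.

For example, $\sum c_n$ satisfies (U) when $C=(-\infty,0]$.

THEOREM 6.1. *Let $\varphi$ be bounded or satisfy (U). Every test problem has a stationary optimal policy if and only if $\varphi$ is negative. In that case so does every Borel problem with finite $A$.*

PROOF. Suppose that every test problem has a stationary optimal policy. Subtract a constant so that $\sup\varphi=0$. Lemma 3.1 gives

$$\varphi(cw)=r(c)+\beta(c)\varphi(w),\qquad\beta\ge0.$$

Under (U), its proof applies to the sequences with finite payoff. We then have $\beta>0$, so the identity extends to the remaining sequences. Taking suprema gives $r\le0$.

Let $J_n(w)$ be the $n$th partial sum in (7). Then $J_n(w)=\sup_z\varphi((w|n)z)$, and $J_n(w)$ decreases to a limit $J(w)\ge\varphi(w)$.

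Suppose that $J(w)>\varphi(w)$ for some $w$. Choose real numbers $t_n$, strictly between these values, with $t_n\to J(w)$. The function $\varphi((w|n)\,\cdot)$ has a finite value above $t_n$. It also has one below $t_n$: this is $\varphi(w)$ in the bounded case, and is supplied by (U) otherwise. So some lottery on two continuations of $w|n$ has expected payoff $t_n$.

As in Example 4.2 of [19], let a problem follow $w$, with the option of stopping after $n$ outcomes and taking this lottery. Its optimal return from the start is $J(w)$, and every policy earns less. This contradiction proves that $\varphi=J$.

Conversely, let $\varphi$ be negative, with constant 0. Apply Lemma 5.1 with $\rho=r$, $k=\beta$ and $u_0=0$. Every policy earns at most $U^n0$ for each $n$, hence at most $u$. On the other hand $I(f)=\lim T_f^n0\ge u$. □

THEOREM 6.2. *Let $\varphi$ be bounded. Stationary policies are enough in every problem with $S$ and $A$ countable if and only if $\varphi$ is positive.*

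PROOF. Suppose they are enough, and rescale as in Section 3. By (3), it suffices to show that $\varphi({}^nw)\to0$ for every $w=c_1c_2\cdots$ with $b_\infty>0$.

For such a sequence $\sum(1-\beta(c_i))<\infty$. Choose a summable sequence $\lambda_i\in(0,1]$ with $(1-\beta(c_i))/\lambda_i\to0$. Given $0<\eta<1$, choose $z$ with $\varphi(z)<\eta$. For all large $n$ we have $\sum_{i>n}\lambda_i<\eta$, and $r(c_i)\le\eta\lambda_i$ for every $i>n$.

We adapt state 2 of Example 6.1 of [19]. There is one decision state, with actions $i>n$. Action $i$ emits $c_i$. With probability $\lambda_i$ the process then emits $z$, and otherwise it returns to the decision state.

The return $t$ of the stationary policy $i$ satisfies

$$t\le\eta\lambda_i+(1-\lambda_i)t+\lambda_i\eta,$$

so $t\le2\eta$. Using actions $n+1,n+2,\ldots$ in order earns at least $(1-\eta)\varphi({}^nw)$. Hence $\varphi({}^nw)\le2\eta/(1-\eta)$, as required.

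Conversely, a bounded sum (7) with $r\ge0$ and constant 0 satisfies (2), and $b_n\varphi({}^nw)\to0$. Rescaling to infimum 0 and supremum 1 preserves both properties and makes $r+\beta\le1$. The construction in Theorem 5.2 then turns the payoff into the probability of reaching an absorbing state. By Ornstein's theorem [17], a stationary policy maximizes such a probability to within $\epsilon$ at every state of a countable problem. □

COROLLARY 6.1. *A bounded payoff has the properties of both Theorems 6.1 and 6.2 if and only if it is discounted.*

PROOF. On the scale of Section 3, the two proofs give $b_n(1-\varphi({}^nw))\to0$ and $b_n\varphi({}^nw)\to0$. Thus $b_n\to0$ for every $w$. If $\sup\beta=1$, a sequence with $\beta(c_n)>1-2^{-n}$ would contradict this.

Conversely, if $\sup\beta<1$, adding a multiple of $1-\beta$ to $r$ changes (7) only by a constant. So a bounded $r$ may be given either sign. □

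## 7. Long-run criteria

Corollary 5.1 applies at once to the various ways of assigning a long-run value to a bounded stream of returns.

COROLLARY 7.1. *Let $C=[0,1]$. Let $\varphi$ be Borel, prefix-independent and non-decreasing for the coordinatewise order, with $\varphi(c,c,\ldots)=c$. Stationary policies, random or not, are enough in every problem with finite $A$ if and only if $\varphi=\liminf c_n$.*

PROOF. The hypotheses imply $\varphi\ge\liminf c_n$. Round each outcome up to a multiple of $1/j$, obtaining $c_n'$. If stationary policies are enough, compare the rounded sequence with the constant sequence of its least recurring value. Corollary 5.1 gives

$$\varphi(c_1,c_2,\ldots)\le\varphi(c'_1,c'_2,\ldots)\le\liminf c_n'\le\liminf c_n+1/j.$$

Conversely, $\liminf c_n$ is the uniform limit of the recurrence payoffs $\liminf c'_n$. □

Some criteria, such as the lower limit of the expected averages, are not the expectation of any payoff. Let $C$ be finite. A *long-run criterion* is a real function $V$ of the law of the outcome sequence with the following two properties.

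(i) $V$ is continuous in total variation.

(ii) $V(\mu)=V(\nu)$ whenever there are random sequences with laws $\mu$ and $\nu$ which almost surely coincide after a finite initial segment is deleted from each.

The word *enough* now refers to the maximization of $V$. Let $\mu_R$ denote the law of $R$ under $\mu$. It belongs to the finite-dimensional simplex of probabilities on non-empty subsets of $C$.

THEOREM 7.1. *Non-random stationary policies are enough for a long-run criterion $V$ in every problem with $S$ countable and $A$ finite if and only if $V(\mu)=G(\mu_R)$, where*

(a) *$G$ is continuous and all the sets $\{G\le t\}$ are convex, and*

(b) *$G$ does not decrease when probability is moved from a set to one of its non-empty subsets.*

PROOF. Suppose they are enough. Let $\mu$ and $\nu$ be laws such that $\mu_R$ is the image of $\nu_R$ under a transition matrix $k(D'\mid D)$ which vanishes unless $D'\supset D$. We show that $V(\mu)\le V(\nu)$.

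Let chance generate a sequence $z$ with law $\nu$. At *level* $n$ the state is $z|(n+1)$, and $z_{n+1}$ is *pending*. One may *advance*, emitting the pending outcome and passing to level $n+1$. One may instead *stay*, emitting any outcome one likes. At each stay, control is lost with probability $\epsilon_n>0$. The process then passes to a copy of the state space in which every action advances.

A stationary policy produces $z$ with at most one finite word inserted. Its value is therefore $V(\nu)$, whatever the $\epsilon_n$ may be.

Let $\eta>0$. By martingale convergence there are an integer $j$ and a function $\hat D$ of $z|j$, with values in the support of $\nu_R$, such that

$$B=\{R(z)=\hat D,\ \ z_n\in\hat D\text{ for all }n>j\}$$

has probability at least $1-\eta$.

Consider the following policy. Advance $j$ times. Draw $D'$ from $k(\cdot\mid\hat D)$, and draw $w$ from $\mu$ conditioned on $R=D'$. Then emit $w$, advancing when its next term is the pending outcome and staying otherwise. As usual, these private draws can be replaced by the conditional distributions of the actions given the history.

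The law of $w$ is within $\eta$ of $\mu$. On $B$, this plan calls for finitely many stays at each level, and their number does not depend on the $\epsilon_n$. We can thus choose the $\epsilon_n$ so small that control is lost with probability at most $2\eta$. The outcomes after stage $j$ then have a law within $3\eta$ of $\mu$, and by (ii) the value of this law is at most $V(\nu)$. Continuity gives $V(\mu)\le V(\nu)$.

Taking $k$ to be the identity shows that $V(\mu)=G(\mu_R)$ for some $G$, and the general case gives (b). Mixtures of finitely many periodic sequences show that $G$ is continuous. A single initial choice between two laws shows that a mixture cannot be better than both. This proves (a).

Conversely, suppose that a policy gives $R$ the law $x$, and let $t<G(x)$. We seek a stationary policy with value greater than $t$, and may assume that $K=\{G\le t\}$ is non-empty.

Let $X$ be the compact convex set of laws obtained from $x$ by moving probability to subsets. It is disjoint from $K$. Hence there is a set function $g$ with

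$$\min_{y\in X}\int g\,dy>\max_{y\in K}\int g\,dy.$$

Let $h(D)$ be the minimum of $g$ over the non-empty subsets of $D$. Then $h$ is decreasing, $h\le g$, and $\int h\,dx$ equals the left side above. By Corollary 5.1, some stationary policy has $Eh(R)>\max_{y\in K}\int h\,dy$. Its law of $R$ lies outside $K$. □

## 8. Additional results and comments

For the probability of an event, Theorem 5.2 has a simple form. Recall that a set of sequences is *$\omega$-regular* if membership is determined by the set of recurring moves of some memory.

COROLLARY 8.1. *Let $C$ be finite, and let $\varphi$ be the indicator of a Borel set $W$. There is a memory $M$ such that $M$-policies, random or not, are enough in every problem with finite $A$ if and only if $W$ is $\omega$-regular and $F_\sigma$.*

PROOF. Suppose $M$ exists and $\varphi$ is not constant. The functions $\varphi_m$ of Section 3 are indicators. Hence $r$, $\beta$ and $h$ take only the values 0 and 1.

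Thus $W$ is the union of the set on which the first non-neutral move has $r=1$, and of finitely many sets on which every move is neutral and all but finitely many lie in a given $D$. These sets are $F_\sigma$. Adding two absorbing elements to $M$ shows that $W$ is $\omega$-regular.

Conversely, by Landweber's theorem [14], an $\omega$-regular $F_\sigma$ set consists of the sequences along which some memory visits a specified subset only finitely often. Its indicator is a recurrence payoff. □

The finiteness of $C$ matters in Corollary 5.1.

EXAMPLE 8.1. Let $C=[0,1]$, and let $\varphi$ be the indicator of $\{\sum c_n<\infty\}$. As $t\downarrow0$, the negative payoffs $\exp(-t\sum c_n)$ increase to $\varphi$. So stationary policies are enough when $A$ is finite. But $\varphi$ is not determined even by the set of limit points of the outcomes.

A *Markov* policy may use the stage number as well as the state. Markov policies are not enough for producing an outcome infinitely often [10], and one might suspect that Corollary 5.1 holds for them too. It does not. Let $C=\{0,1\}$, and let $W$ consist of the sequences in which the wait from stage $n$ to the next 1 is $O((\log n)^k)$ for some $k$. The indicator of $W$ is prefix-independent and is not a function of $R$.

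THEOREM 8.1. *For the indicator of $W$, random Markov policies are enough in every problem. If $S$ is countable, non-random Markov policies are enough.*

PROOF. Fix $p$, a policy $\pi$, and $\epsilon>0$. Divide the stages from $n_0$ onward into blocks, the block beginning at $n$ having length $\lceil(\log n)^k\rceil$. If $k$ and $n_0$ are large, the event $F$ that every block contains a 1 has $P_\pi(F)\ge P_\pi(W)-\epsilon$.

Add an action *quit*, which emits 1 forever. Modify $\pi$ so that it quits just after the first block without a 1. Every pair of consecutive blocks now contains a 1.

By Lemma 4.1(b) of [19], the random Markov policy $\sigma$ given by the conditional laws of $a_n$ given $s_n$ reproduces, for each $n$, the law of $(s_n,a_n)$. It therefore reproduces the law of $(s_n,a_n,c_n,s_{n+1})$. In particular it never quits with probability $P_\pi(F)$.

Fix the first stage $n$ of a block. For $i\ge n$ put

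$$X_i=P_\sigma\{c_n=\cdots=c_{i-1}=0\mid s_i\},\qquad\Delta_i=(1-c_i)X_i-X_{i+1}.$$

The Markov property gives $X_{i+1}=E[(1-c_i)X_i\mid s_{i+1}]$, and hence

$$EX_i^2-EX_{i+1}^2=E(\Delta_i^2+c_iX_i^2).$$

Each $X_i$ is a function of $s_i$, and this identity involves only one transition. So it holds under $\pi$ as well as under $\sigma$.

Suppose that stages $j,\ldots,j+m-1$ form a pair of blocks, with $j\ge n$. Under $\pi$ there is a first stage $\tau$ among them with $c_\tau=1$, and

$$X_j=\Delta_j+\cdots+\Delta_{\tau-1}+c_\tau X_\tau.$$

The Schwarz inequality gives $EX_j^2\le m(EX_j^2-EX_{j+m}^2)$, that is,

$$EX_{j+m}^2\le(1-1/m)\,EX_j^2.$$

Apply this to $\lceil(\log n)^{k+2}\rceil$ successive pairs of blocks, starting at $n$. For large $n$ each pair has length at most $4(\log n)^k$. Since $EX_i\le(EX_i^2)^{1/2}$, the probability that $\sigma$ produces no 1 in all these stages is at most $\exp(-(\log n)^2/8)$. By the Borel–Cantelli lemma, $P_\sigma(W)=1$.

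Replace *quit* by any fixed action. The result is a random Markov policy for the original problem which achieves $W$ with probability at least $P_\pi(F)$. If $S$ is countable, its actions at all pairs $(n,s)$ can be drawn independently in advance, and some realization does at least as well. □

The passage from waits of length $m$ to waits of order $m^2$ in this proof resembles the square-root limit on the gain from lifting a Markov chain [5].

We have no description of all the payoffs for which Markov policies are enough. We also do not know what replaces Theorem 5.2 when $C$ is infinite, when $\varphi$ is unbounded, or when the memory may read the states as well as the outcomes. Theorem 6.2 is proved only for bounded payoffs.

## REFERENCES

[1] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[2] BLACKWELL, D. (1967). Positive dynamic programming. *Proc. Fifth Berkeley Symp. Math. Statist. Prob.* **1** 415–418.

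[3] BOUYER, P., OUALHADJ, Y., RANDOUR, M. and VANDENHOVE, P. (2023). Arena-independent finite-memory determinacy in stochastic games. *Log. Methods Comput. Sci.* **19**.

[4] BOUYER, P., RANDOUR, M. and VANDENHOVE, P. (2023). Characterizing omega-regularity through finite-memory determinacy of games on infinite graphs. *TheoretiCS* **2**.

[5] CHEN, F., LOVÁSZ, L. and PAK, I. (1999). Lifting Markov chains to speed up mixing. *Proc. 31st ACM Symp. Theory of Computing* 275–281.

[6] COLCOMBET, T. and NIWIŃSKI, D. (2006). On the positional determinacy of edge-labeled games. *Theoret. Comput. Sci.* **352** 190–196.

[7] EPSTEIN, L. G. (1983). Stationary cardinal utility and optimal growth under uncertainty. *J. Econom. Theory* **31** 133–152.

[8] FRID, E. B. (1970). On a problem of D. Blackwell from the theory of dynamic programming. *Theory Probab. Appl.* **15** 719–722.

[9] GIMBERT, H. (2007). Pure stationary optimal strategies in Markov decision processes. *Proc. STACS 2007* 200–211.

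[10] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2019). Büchi objectives in countable MDPs. *Proc. ICALP 2019*.

[11] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2021). Transience in countable MDPs. *Proc. CONCUR 2021*.

[12] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and WOJTCZAK, D. (2017). Parity objectives in countable MDPs. *Proc. LICS 2017*. arXiv:1704.04490.

[13] KOZACHINSKIY, A. (2023). Continuous positional payoffs. *Log. Methods Comput. Sci.* **19**.

[14] LANDWEBER, L. H. (1969). Decision problems for ω-automata. *Math. Systems Theory* **3** 376–384.

[15] MARTHE, A., GARIVIER, A. and VERNADE, C. (2023). Beyond average return in Markov decision processes. arXiv:2310.20266.

[16] MAYR, R. and MUNDAY, E. (2022). Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. arXiv:2203.07079.

[17] ORNSTEIN, D. (1969). On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* **20** 563–569.

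[18] ROSS, S. M. (1971). On the nonexistence of ε-optimal randomized stationary policies in average cost Markov decision models. *Ann. Math. Statist.* **42** 1767–1768.

[19] STRAUCH, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

[20] SUDDERTH, W. D. (1983). Gambling problems with a limit inferior payoff. *Math. Oper. Res.* **8** 287–297.
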